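\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\prox}{{\rm prox}}
\newcommand{\Ran}{{\rm Im}}
\newcommand{\La}{\mathcal L^{\alpha}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Optimal Deterministic Complexity of a Proximal Linearized ADMM
for Nonconvex Nonsmooth Optimization under the Range Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f(x)+g(x)+h(y)$ subject to $Ax+By+c=0$, where $f$ is
lower semicontinuous, $g$ and $h$ have $L$-Lipschitz gradients,
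$\Ran(A)\subseteq\Ran(B)$, and no term needs to be convex. Let $\kappa_A,\kappa_B\ge1$
bound $\|A\|$ and $\|B\|$ relative to the smallest positive singular value of $B$, and
let $\cD$ measure the initial gap. For deterministic methods that use proximal maps,
gradients and matrix-vector products, we prove that the dimension-free worst-case cost
of an $\epsilon$-stationary point is
$\Theta(\kappa_A(\kappa_A+\kappa_B)L\cD/\epsilon^2)$ for small $\epsilon$. The proximal
linearized ADMM attains this bound with a fixed polynomial metric. For every $\delta>0$,
scalar stepsizes alone attain it up to a factor
$O_\delta((1+\kappa_B/\kappa_A)^{\delta})$. That version has no momentum and fixed
penalty and multiplier stepsize. It takes periodic long steps in $y$ and updates $x$
once per period.
\end{abstract}

\section{Introduction}
\subsection{History}
Much of the theory of the alternating direction method of multipliers (ADMM) for
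{\it nonconvex nonsmooth} problems concerns one class. Its last block is smooth, and the
range of the last coefficient matrix contains the other ranges. Convergence results in
this setting were obtained by Li and Pong \cite{LP}, Hong, Luo and Razaviyayn
\cite{HLR}, Wang, Yin and Zeng \cite{WYZ}, and Bo\c t and Nguyen \cite{BN}. Iteration
bounds of order $\epsilon^{-2}$ appear in \cite{JLMZ,MM}. Lin et al.\ \cite{LYCM}
recently obtained this order for two nonsmooth blocks under subtransversality.

Yashtini \cite{Y} analyzed a proximal linearized ADMM (PL-ADMM) whose proximal metrics
may change at every iteration, and derived asymptotic rates from the
Kurdyka--\L ojasiewicz property. That paper suggests that well chosen metrics may make
the method more efficient. We ask how much they can gain, and whether any other
first-order method can do better.

The exponent of $\epsilon$ cannot be improved even without constraints \cite{CDHS}, so
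the question concerns the matrices. Sun and Hong \cite{SH} determined the dependence on
the network in smooth nonconvex consensus problems up to logarithms. For a {\it convex}
nonsmooth term, Liu, Lin and Xu \cite{LLX} and Zhu et al.\ \cite{ZCZW} proved lower bounds
that are linear in a matrix condition number. Under their respective assumptions, they
also gave nested-loop methods that match these bounds up to at most logarithms. Those
methods solve convex subproblems and do not cover a general nonconvex $f$. We know of
no matching bounds for that case. Chebyshev preconditioning of a constraint matrix,
which our first upper bound uses, is a known device \cite{SBBLM,SH,SCKR}.

A separate line of work accelerates gradient descent by stepsizes alone. Young
\cite{Young} did this for quadratics. Lebedev and Finogenov \cite{LF} and Agarwal, Goel
and Zhang \cite{AGZ} studied orderings of his steps that limit error propagation.
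Recursive patterns of short and long steps appear in \cite{GK,KMSSVY} and in the silver
schedule of Altschuler and Parrilo \cite{AP}, which partially accelerates smooth
strongly convex minimization. Our second upper bound borrows the recursive pattern. The
new point is that the schedule tolerates feedback from both a nonconvex gradient and a
moving multiplier, while keeping almost all of the Chebyshev gain.

\subsection{Optimization problem and the PL-ADMM algorithm}
The problem, posed in finite-dimensional Euclidean spaces, is
\begin{equation}\label{OP}
\min_{x,y}\ \cF(x,y):=f(x)+g(x)+h(y)\qquad{\rm s.t.}\quad Ax+By+c=0 .
\end{equation}
We write $\cF_*$ for its infimum and
\[
\La(x,y,z)=\cF(x,y)+\langle z,Ax+By+c\rangle+\tfrac{\alpha}{2}\|Ax+By+c\|^2
\]
for its augmented Lagrangian.

\begin{assumption}\label{A}
The numbers $L,\sigma,\cD>0$ and $\kappa_A,\kappa_B\ge1$ are given, and:\\
A1. $f$ is proper and lower semicontinuous, and $\cF_*>-\infty$;\\
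A2. $g$ and $h$ have $L$-Lipschitz gradients;\\
A3. $\Ran(A)\subseteq\Ran(B)$ and $c\in\Ran(B)$;\\
A4. $\|A\|\le\kappa_A\sigma$, and the positive singular values of $B$ lie in
$[\sigma,\kappa_B\sigma]$;\\
A5. the initial point satisfies
\[
\max\{\cF(x^0,y^0)-\cF_*,0\}+L^{-1}\|\nabla h(y^0)\|^2
+L\sigma^{-2}\|Ax^0+By^0+c\|^2\le\cD .
\]
\end{assumption}

\begin{definition}
A triple $(x,y,z)$ is $\epsilon$-stationary if
\[
{\rm dist}\big(-\nabla g(x)-A^*z,\partial f(x)\big)\le\epsilon,\quad
\|\nabla h(y)+B^*z\|\le\epsilon,\quad \|Ax+By+c\|\le\sigma\epsilon/L .
\]
\end{definition}

An {\it oracle call} returns one of the following: a value of $f$, $g$ or $h$; a gradient
of $g$ or $h$; the product of a vector with $A$, $A^*$, $B$ or $B^*$; or an element, if
there is one, of
\[
\prox_{tf}(x):=\arg\min_{x'}\big\{f(x')+\tfrac1{2t}\|x'-x\|^2\big\}
\]
for any chosen $t>0$. Arithmetic is exact.

Put $r^k=Ax^k+By^k+c$ and $z^0=0$. We write PL-ADMM as
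\begin{equation}\label{Alg}
\begin{aligned}
x^{k+1}&\in\prox_{s_kf}\big(x^k-s_k[\nabla g(x^k)+A^*(z^k+\alpha r^k)]\big),\\
y^{k+1}&=y^k-\Gamma_k\nabla_y\La(x^{k+1},y^k,z^k),\\
z^{k+1}&=z^k+\alpha\beta r^{k+1}.
\end{aligned}
\end{equation}
This is the iteration of \cite{Y} with the metrics $Q_1^k=s_k^{-1}I$ and
$Q_2^k=\Gamma_k^{-1}-\alpha B^*B$. In the version with scalar $\Gamma_k$ we allow two
choices excluded there. The metric $Q_2^k$ may be indefinite, and we may take $s_k=0$,
which means $x^{k+1}=x^k$.

\subsection{Main contribution}
Under Assumption \ref{A}, and for $L\cD/\epsilon^2\ge10^4$, we prove the following.
\begin{itemize}
\item With fixed positive semidefinite metrics, PL-ADMM finds an $\epsilon$-stationary
triple in $O(\kappa_A(\kappa_A+\kappa_B)L\cD/\epsilon^2)$ calls, with no logarithmic
factor (Theorem \ref{poly}).
\item For every $\delta>0$, it does so in
$O_\delta(\kappa_A^2(1+\kappa_B/\kappa_A)^{1+\delta}L\cD/\epsilon^2)$ calls with periodic
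scalar stepsizes and one $x$ update per period (Theorem \ref{scalar}). Short scalar
steps with $\alpha\ge L/\sigma^2$ need $\Omega(\kappa_B^2L\cD/\epsilon^2)$ iterations
(Remark \ref{short}).
\item In sufficiently high dimension, every deterministic method needs
$\Omega(\kappa_A(\kappa_A+\kappa_B)L\cD/\epsilon^2)$ calls in the worst case. This holds
even if $f$ is semialgebraic and bounded below, $g=0$, and $h$ is a convex quadratic
(Theorem \ref{lower}).
\end{itemize}
So the dependence on $B$ can be accelerated, while the term $\kappa_A^2$ cannot be
removed. In particular, if $\kappa_B\le\kappa_A$, then PL-ADMM with constant scalar
stepsizes is optimal in this model, and inertia or extrapolation can improve its worst
case by at most a constant factor.

\subsection{Notation}
We denote by $\partial f$ the limiting subdifferential and by $B^\dagger$ the
pseudoinverse. Dividing the objective by $L$ and the constraint by $\sigma$ changes none
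of $\kappa_A$, $\kappa_B$ and $L\cD/\epsilon^2$. All parameter choices and proofs are
therefore written for
\[
L=\sigma=1,\qquad a:=\kappa_A,\qquad b:=\kappa_B,\qquad \Lambda:=b^2/a^2 .
\]
We set $H=B^*B/a^2$, whose spectrum lies in $[0,\Lambda]$, and $S=I+H$. Unless stated
otherwise, $C$ is an absolute constant that may change from line to line.

\subsection{A basic result on Chebyshev polynomials}
\begin{lemma}\label{cheb}
Let $n\ge2$, $\phi=\pi/(2n)$, $R=\frac14\cot^2\phi$, and
\[
t_i=\frac{\sin^2\phi}{\sin^2(2i\phi)-\sin^2\phi}\quad(1\le i<n),\qquad
p(\mu)=\prod_{i=1}^{n-1}(1-t_i\mu).
\]
Then $t_i>0$ and $\sum_it_i=1$. Moreover,
\begin{itemize}
\item[a.] $0\le p(\mu)\le1/(1+\mu)$ and $1-p(\mu)\le4\mu/(1+\mu)$ for $0\le\mu\le4R$;
\item[b.] $|p(\mu)|\le(1+\mu/R)^n/(1+\mu)$ for all $\mu\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T_n$ be the Chebyshev polynomial of the first kind, and put
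\[
s(\mu)=1-2(1+\mu)\sin^2\phi,\qquad V(\mu)=\tfrac12\big(1-T_n(s(\mu))\big).
\]
The zeros of $1-T_n$, with multiplicity, are $\cos(2\pi i/n)$ for $0\le i<n$. Hence the
zeros of $V$ are $-1$ and the positive numbers $1/t_i$. Since $s(0)=\cos(\pi/n)$, we have
$V(0)=1$ and $V'(0)=0$. Thus $V=(1+\mu)p$ and $\sum_it_i=-p'(0)=1$.

On $[0,4R]$ we have $|s|\le1$, so $0\le V\le1$ and $|V'|\le n^2\sin^2\phi\le3$. Together
with $1-p=(\mu+1-V)/(1+\mu)$, this proves (a), and also (b) on that interval. For
$\mu\ge4R$ we have $1\le|s|\le2(1+\mu)/(1+4R)\le\mu/(2R)$. Therefore
$|T_n(s)|\le(2|s|)^n\le(\mu/R)^n$, which completes (b).
\end{proof}

\subsection{Organization}
Section \ref{s2} estimates the effect of one cycle of iterations. Section \ref{s3} turns
these estimates into a complexity bound for any stable cycle. Section \ref{s4}
constructs two stable cycles, and Section \ref{s5} proves the lower bound.
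Section \ref{s6} lists what remains open.

\section{Augmented Lagrangian over One Cycle}\label{s2}
A {\it cycle} is a list $\gamma_0,\dots,\gamma_{N-1}$ of polynomials, possibly constant,
that are positive on $[0,\Lambda]$. For $0\le j\le k\le N$ put
$P_{j,k}(\mu)=\prod_{j\le i<k}(1-\mu\gamma_i(\mu))$, an empty product being $1$.

\begin{definition}\label{stable}
Let $K\ge1$. A cycle is $K$-stable if there are numbers
$\omega_0,\dots,\omega_{N-1}\ge0$ with $\sum_j\omega_j\le K$ such that, for all
$\mu\in[0,\Lambda]$ and all indices,
\begin{gather}
|P_{0,N}|\le\frac1{1+\mu},\qquad |P_{0,k}|\le K,\tag{S1}\\
\max\Big\{\max_{k>j}|\gamma_jP_{j+1,k}|,\
\frac{\sqrt{1+\mu}}{N}\sum_{k>j}|\gamma_jP_{j+1,k}|,\
(1+\mu)|\gamma_jP_{j+1,N}|\Big\}\le\omega_j,\tag{S2}\\
\sum_{j=1}^k|P_{j,k}|\le KN\sqrt{1+\mu},\quad
\sum_{1\le j\le k\le N}|P_{j,k}|\le KN^2,\quad
\sum_{j=1}^{N-1}|P_{j,N}|\le\frac{KN}{\sqrt{1+\mu}} .\tag{S3}
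\end{gather}
\end{definition}
Condition (S2) will control the variation of $\nabla h$ within a cycle, and (S3) that of
the multiplier. Let $\chi=\sum_j\gamma_jP_{j+1,N}$. By telescoping and (S2),
\begin{equation}\label{chi}
\mu\chi(\mu)=1-P_{0,N}(\mu),\qquad|\chi(\mu)|\le K/(1+\mu).
\end{equation}

\begin{assumption}\label{B}{\bf (Parameters)}
A $K$-stable cycle is extended periodically, and
\[
\alpha=C_0K^2,\qquad\tau=\frac1{\alpha a^2},\qquad\beta=\frac{\tau}{N},\qquad
\Gamma_k=\tau\gamma_k(H).
\]
Further, $s_k=\tau/4$ if $N$ divides $k$, and $s_k=0$ otherwise. Here $C_0\ge128$ is a
sufficiently large absolute constant.
\end{assumption}

Assumptions \ref{A} and \ref{B} hold throughout Sections \ref{s2} and \ref{s3}. The
constants $C$ in the lemmas do not depend on $C_0$, and $K^2\tau\le1/C_0$.

The $x$ update is well defined. Indeed, A3 gives
$f(x)\ge\cF_*-g(x)-h(-B^\dagger(Ax+c))$, the right side has a $(1+a^2)$-Lipschitz
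gradient, and $4/\tau>1+a^2$. Also, all $r^k$ and $z^k$ lie in $\Ran(B)$.

\begin{lemma}\label{mode}{\bf (One eigendirection)}
Let $\mu\in[0,\Lambda]$ and $G,\rho,\eta_0,\dots,\eta_{N-1}\in\mathbb R$. Starting from
$d_0=\zeta_0=0$, define
\begin{equation}\label{rec}
d_{k+1}=d_k-\gamma_k(\mu)(G+\mu d_k+\zeta_k+\eta_k),\qquad
\zeta_{k+1}=\zeta_k+\beta(\rho+\mu d_{k+1}).
\end{equation}
Put $\hat G=|G|/\sqrt{1+\mu}$, $\hat\rho=|\rho|/\sqrt{1+\mu}$ and
$Y=\sum_j\omega_j|\eta_j|$. Then
\begin{align}
\max_k|d_k|+\frac{\sqrt\mu}{N}\sum_{k=1}^N|d_k|&\le C(K\hat G+K\tau\hat\rho+Y),\label{m1}\\
\sqrt{1+\mu}\,|d_N+\chi G|+|G+\mu d_N+\zeta_{N-1}-P_{0,N}G|
&\le C(K^2\tau\hat G+K\tau\hat\rho+Y).\label{m2}
\end{align}
\end{lemma}
\begin{proof}
Let $Z=\max_k|\zeta_k|$, and note that $N\beta=\tau$ and $K\tau\le1/128$. By (\ref{chi}),
\begin{equation}\label{id}
E:=G+\mu d_N+\zeta_{N-1}-P_{0,N}G=\mu(d_N+\chi G)+\zeta_{N-1}.
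\end{equation}

{\it Case 1: $\mu\le1$.} We have $d_k=-\sum_{j<k}\gamma_jP_{j+1,k}(G+\zeta_j+\eta_j)$.
With $D=\max_k|d_k|$, condition (S2) and (\ref{rec}) give
\[
D\le K|G|+KZ+Y,\qquad|d_N+\chi G|\le KZ+Y,\qquad Z\le\tau(|\rho|+D).
\]
Hence $D\le2(K|G|+K\tau|\rho|+Y)$ and $Z\le2\tau(K|G|+|\rho|+Y)$. These bounds and
(\ref{id}) imply both claims.

{\it Case 2: $\mu>1$.} Put $v_k=G+\mu d_k+\zeta_k$ and $v'_{k+1}=G+\mu d_{k+1}+\zeta_k$.
Then
\begin{equation}\label{vrec}
v'_{k+1}=(1-\mu\gamma_k)v_k-\mu\gamma_k\eta_k,\qquad
v_{k+1}=(1+\beta)v'_{k+1}+\beta(\rho-G-\zeta_k),
\end{equation}
and therefore
\begin{equation}\label{vk}
\begin{aligned}
v_k={}&(1+\beta)^kP_{0,k}G-\mu\sum_{j<k}(1+\beta)^{k-j}\gamma_jP_{j+1,k}\eta_j\\
&+\beta\sum_{j=1}^k(1+\beta)^{k-j}P_{j,k}(\rho-G-\zeta_{j-1}).
\end{aligned}
\end{equation}
All these powers of $1+\beta$ lie in $[1,1+2\tau]$. Put $X=|G|+|\rho|+Z$ and
$\bar v=N^{-1}\sum_{k=1}^N|v_k|$. Conditions (S1)--(S3) give
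\begin{equation}\label{vb}
|v_k|\le2K|G|+2\mu Y+2K\tau X\sqrt{1+\mu},\qquad
\bar v\le2K|G|+2\sqrt\mu\,Y+2K\tau X .
\end{equation}
Since $\rho+\mu d_k=v_k+\rho-G-\zeta_k$, we have $Z\le\tau(\bar v+X)$. Absorbing the
multiples of $Z$ on the right yields
\begin{equation}\label{Zb}
Z\le C\tau(K|G|+|\rho|+\sqrt\mu\,Y),\qquad X\le C(|G|+|\rho|+\tau\sqrt\mu\,Y).
\end{equation}
Now (\ref{m1}) follows from $\mu d_k=v_k-G-\zeta_k$, (\ref{vb}), (\ref{Zb}) and
$1+\mu\le2\mu$.

Next insert (\ref{vk}) with $k=N-1$ into the formula for $v'_N$ in (\ref{vrec}). The
first bound in (S1) and the last bounds in (S2) and (S3) give
\[
|E|=|v_N'-P_{0,N}G|\le\frac{2\tau|G|}{1+\mu}+2Y+\frac{2K\tau X}{\sqrt{1+\mu}}
\le C(K\tau\hat G+K\tau\hat\rho+Y).
\]
By (\ref{id}), $\sqrt{1+\mu}\,|d_N+\chi G|\le2(|E|+Z)/\sqrt{1+\mu}$. With (\ref{Zb}),
this proves (\ref{m2}).
\end{proof}

Consider any one cycle of (\ref{Alg}), and relabel its iterates $0,\dots,N$, so that
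$x^N=x^1$. Define
\begin{gather*}
\bar r=Ax^1+By^0+c,\qquad G=\tau\nabla_y\La(x^1,y^0,z^0),\qquad
e^k=z^k+(B^*)^\dagger\nabla h(y^k),\\
d_k=y^k-y^0,\qquad\bar d=\frac1N\sum_{k=1}^Nd_k,\qquad
\zeta_k=\tau B^*(z^k-z^0),\qquad\eta_k=\tau(\nabla h(y^k)-\nabla h(y^0)),\\
\cG=\|S^{-1/2}G\|,\qquad\varrho=\|\bar r\|/a,\qquad m=\cG+\tau\varrho,\qquad
\Omega^2=\cG^2+\tau^2\|e^0\|^2 .
\end{gather*}
The vector $e^k$ is the difference between $z^k$ and the least squares multiplier at
$y^k$. Because $\tau\alpha=a^{-2}$,
\begin{equation}\label{dz}
r^N=\bar r+Bd_N,\qquad z^N-z^0=(\bar r+B\bar d)/a^2 .
\end{equation}

\begin{lemma}\label{disp}{\bf (Displacement bounds)} We have
\begin{gather}
\max_k\|d_k\|+a^{-1}\big(\|B\bar d\|+\|Bd_N\|\big)+\|G+Hd_N+\zeta_{N-1}\|\le CKm,\label{d1}\\
\|S^{1/2}(d_N+\chi(H)G)\|\le C(K^2\tau\cG+K\tau\varrho),\label{d2}\\
\|\tau e^0+\bar r/a^2\|\le\sqrt2\,\cG,\qquad\varrho\le2a\Omega,\qquad
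m\le\cG+2\Omega/\alpha.\label{d3}
\end{gather}
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $H$, each coordinate satisfies (\ref{rec}) with
$\rho=B^*\bar r/a^2$, and $\|S^{-1/2}\rho\|\le\varrho$. By Minkowski's inequality, the
vector formed by the numbers $Y$ has norm at most
\[
\sum_j\omega_j\|\eta_j\|\le K\tau\max_k\|d_k\| .
\]
Take Euclidean norms in (\ref{m1}). For large $C_0$ this last term can be absorbed on
the left, and we get $\max_k\|d_k\|+\|H^{1/2}\bar d\|\le CKm$. The vector of the numbers
$Y$ then has norm at most $CK^2\tau m$. So (\ref{m2}) gives (\ref{d2}), and the same bound
for $\|G+Hd_N+\zeta_{N-1}-P_{0,N}(H)G\|$. The rest of (\ref{d1}) follows from
\[
\|Bd\|=a\|H^{1/2}d\|,\qquad\|S^{1/2}\chi(H)G\|\le K\cG,\qquad\|P_{0,N}(H)G\|\le\cG .
\]

Since $z^0,\bar r\in\Ran(B)$, we have $(B^*)^\dagger G=\tau e^0+\bar r/a^2$. Each positive
eigenvalue $\mu$ of $H$ satisfies $a^2\mu\ge1$, and hence $(1+\mu)/(a^2\mu)\le2$. This
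proves the first bound in (\ref{d3}). It implies
$\varrho/a\le\tau\|e^0\|+\sqrt2\,\cG\le2\Omega$ and $\tau\varrho\le2\Omega/\alpha$.
\end{proof}

\begin{lemma}\label{desc}{\bf (Change of $\La$ during a cycle)}
\[
\tau\big[\La(x^N,y^N,z^N)-\La(x^0,y^0,z^0)\big]
\le-\|x^1-x^0\|^2-\tfrac14\cG^2+3\tau\varrho^2 .
\]
\end{lemma}
\begin{proof}
The smooth part of $\La(\cdot,y^0,z^0)$ has a gradient with Lipschitz constant
$1+\alpha a^2\le2/\tau$. As $1/s_0=4/\tau$, the $x$ update lowers $\tau\La$ by at least
$\|x^1-x^0\|^2$.

Put $\Phi(d)=\langle G,d\rangle+\frac12\langle d,Hd\rangle$. By A2,
\[
\tau\big[\La(x^1,y^N,z^0)-\La(x^1,y^0,z^0)\big]\le\Phi(d_N)+\tfrac\tau2\|d_N\|^2 .
\]
From (\ref{chi}) and (S1),
\[
\chi-\frac{\mu\chi^2}2=\frac{1-P_{0,N}^2}{2\mu}\ge\frac1{2(1+\mu)},
\]
and the resulting inequality extends to $\mu=0$ by continuity. Thus
$\Phi(-\chi(H)G)\le-\cG^2/2$. The gradient of $\Phi$ at this point is $P_{0,N}(H)G$. With
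$d'=d_N+\chi(H)G$ we obtain
\[
\Phi(d_N)\le-\tfrac12\cG^2+\cG\|d'\|+\tfrac12\|S^{1/2}d'\|^2
\le-\tfrac38\cG^2+\tfrac52\|S^{1/2}d'\|^2 .
\]
By (\ref{dz}) and (\ref{d1}), replacing $z^0$ by $z^N$ changes $\tau\La$ by
\[
\tau\langle z^N-z^0,r^N\rangle\le\tau(\varrho+CKm)^2\le2\tau\varrho^2+CK^2\tau m^2 .
\]
By Lemma \ref{disp}, each of $\|S^{1/2}d'\|^2$, $\tau\|d_N\|^2$ and $K^2\tau m^2$ is at
most $(C/C_0)(\cG^2+\tau\varrho^2)$. Add the three changes and take $C_0$ large.
\end{proof}

\begin{lemma}\label{sub}{\bf (Subgradient bound)}
Let $\hat z=z^{N-1}+\alpha r^N$. The triple $(x^N,y^N,\hat z)$ is $\epsilon$-stationary
whenever $\epsilon\ge CK\tau^{-1}(\|x^1-x^0\|+\Omega)$.
\end{lemma}
\begin{proof}
We use (\ref{d1}), (\ref{d3}) and their consequence $m\le2\Omega$. First,
\[
\tau\|\nabla h(y^N)+B^*\hat z\|=\|G+Hd_N+\zeta_{N-1}+\eta_N\|\le CK\Omega .
\]
Second, $\|r^N\|\le a\varrho+\|Bd_N\|\le CKa^2\Omega\le CK\Omega/\tau$. Third, the
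optimality condition of the $x$ update shows that
$\partial f(x^1)+\nabla g(x^1)+A^*\hat z$ contains
\[
\nabla g(x^1)-\nabla g(x^0)+\big(\alpha A^*A-\tfrac4\tau I\big)(x^1-x^0)
+\alpha A^*Bd_N+A^*(z^{N-1}-z^0).
\]
The terms that involve $x^1$ and $x^0$ contribute at most $C\|x^1-x^0\|/\tau$. The next
one contributes at most $CK\alpha a^2\Omega=CK\Omega/\tau$. Finally, (\ref{dz}) and
$\alpha\beta\le a^{-2}$ give
\[
\|z^{N-1}-z^0\|\le(\|\bar r\|+\|B\bar d\|+\|r^N\|)/a^2\le CK\Omega ,
\]
and $\|A\|\le a\le1/\tau$.
\end{proof}

The three residual vectors in this proof are computable with $O(1)$ further calls per
cycle, so they provide a stopping test.

\section{Regularized Augmented Lagrangian}\label{s3}
The function used in \cite{BN,Y} adds differences of consecutive iterates to $\La$.
Those differences can be very large here. In the spirit of Di Pillo and Grippo
\cite{DG}, we add the multiplier error instead:
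\[
\cR(x,y,z)=\La(x,y,z)+\frac{16}{\alpha}\big\|z+(B^*)^\dagger\nabla h(y)\big\|^2,\qquad
\cR_k=\cR(x^k,y^k,z^k).
\]

\begin{lemma}\label{mon}{\bf (Sufficient decrease)}
We have $\cR\ge\cF_*$ everywhere. Over each cycle,
\[
\cR_0-\cR_N\ge a^2\big(\|x^1-x^0\|^2+\Omega^2\big).
\]
\end{lemma}
\begin{proof}
Let $r=Ax+By+c$ and $e=z+(B^*)^\dagger\nabla h(y)$. The point $(x,y-B^\dagger r)$ is
feasible, and
$h(y-B^\dagger r)\le h(y)-\langle(B^*)^\dagger\nabla h(y),r\rangle+\frac12\|r\|^2$. Hence
\[
\cR(x,y,z)\ge\cF_*+\langle e,r\rangle+\frac{\alpha-1}2\|r\|^2+\frac{16}\alpha\|e\|^2\ge\cF_* .
\]

By (\ref{dz}),
\[
e^N-(1-\tau)e^0=(\tau e^0+\bar r/a^2)+B\bar d/a^2
+(B^*)^\dagger(\nabla h(y^N)-\nabla h(y^0)).
\]
By Lemma \ref{disp} this vector has norm at most $CKm$. Convexity of $\|\cdot\|^2$ then
gives $\tau(\|e^N\|^2-\|e^0\|^2)\le-\tau^2\|e^0\|^2+CK^2m^2$. From (\ref{d3}) we have
$\tau\varrho^2\le4\Omega^2/\alpha$ and $m^2\le2\cG^2+8\Omega^2/\alpha$. Combining these
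facts with Lemma \ref{desc},
\[
\tau(\cR_N-\cR_0)\le-\|x^1-x^0\|^2-\frac{\cG^2}4+\frac{12\Omega^2}{\alpha}
-\frac{16\tau^2\|e^0\|^2}{\alpha}+\frac C{C_0}\Big(\cG^2+\frac{\Omega^2}\alpha\Big).
\]
Take $C_0$ so large that $C/C_0\le1/8$. Since $1/8\ge16/\alpha$, the right side is at
most $-\|x^1-x^0\|^2-\Omega^2/\alpha$. Divide by $\tau=1/(\alpha a^2)$.
\end{proof}

From now on $C_0$ is fixed.

\begin{theorem}\label{gen}{\bf (Complexity of a stable cycle)}
Let Assumptions \ref{A} and \ref{B} hold, and let $\epsilon^2\le L\cD$. Within
$CK^8\kappa_A^2L\cD/\epsilon^2$ cycles, PL-ADMM ends a cycle at an index $k$ for which
$(x^k,y^k,z^{k-1}+\alpha r^k)$ is $\epsilon$-stationary.
\end{theorem}
\begin{proof}
By A5 and $z^0=0$, the initial value of $\cR-\cF_*$ is at most $\alpha\cD$. By
Lemma \ref{mon}, one of the first $J$ cycles has
$\|x^1-x^0\|^2+\Omega^2\le\alpha\cD/(a^2J)$. For that cycle, the square of the bound in
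Lemma \ref{sub} is at most $CK^2\alpha^3a^2\cD/J\le CK^8a^2\cD/J$.
\end{proof}

\section{Stable Cycles and Complexity Bounds}\label{s4}
\subsection{A fixed metric}
\begin{theorem}\label{poly}{\bf (Upper bound)}
Let Assumption \ref{A} hold and $\epsilon^2\le L\cD$. There are $\alpha>0$,
$\beta\in(0,1)$ and fixed positive semidefinite metrics with which PL-ADMM finds an
$\epsilon$-stationary triple in at most
\[
C\kappa_A(\kappa_A+\kappa_B)L\cD/\epsilon^2
\]
oracle calls. If $\kappa_B\le\kappa_A$, both primal stepsizes are constant scalars.
\end{theorem}
\begin{proof}
Let $n\ge2$ be the least integer with $\cot^2(\pi/(2n))\ge\Lambda$, so that
$n\le C(1+b/a)$. Take $N=1$ and $\gamma_0(\mu)=(1-p(\mu))/\mu$, with $p$ from
Lemma \ref{cheb}. Then $P_{0,1}=p$ and $1\le(1+\mu)\gamma_0(\mu)\le4$ on $[0,\Lambda]$.
So (S1) and (S2) hold with $K=\omega_0=4$, and (S3) is immediate. The metric
$Q_2=\tau^{-1}p(H)\gamma_0(H)^{-1}$ is positive semidefinite. Applying $\gamma_0(H)$ to a
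vector takes $2(n-2)$ products with $B$ or $B^*$, so Theorem \ref{gen} gives the bound.
If $\Lambda\le1$, then $n=2$ and $\gamma_0=1$.
\end{proof}

\subsection{Scalar variable metrics}
Fix $n\ge64$, take $R$ and $t_i$ from Lemma \ref{cheb}, and put
\[
M=2n-1,\qquad\nu=\log R/\log M .
\]
Then $2M\le R<M^2$, so $1<\nu<2$. Moreover $\nu\to2$ as $n\to\infty$. In this subsection
$C$ may depend on $n$, and $m$ denotes an integer.

We define finite sequences $W_m$ recursively. Let $W_0=(1,1)$, and give its entries
{\it level} $0$. To form $W_{m+1}$, write $M$ copies of $W_m$ in a row and insert one
number between each two consecutive copies. The $2n-2$ inserted numbers are
$R^{m+1}t_1,\dots,R^{m+1}t_{n-1}$, each used twice, in any order. They have level $m+1$.

By induction, $W_m$ has $3M^m-1$ entries, their sum is at most $4R^m$, and
\begin{equation}\label{Wm}
\prod_{\xi\in W_m}|1-\xi\lambda|\le(1+R^m\lambda)^{-2},\qquad0\le\lambda\le1 .
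\end{equation}
The case $m=0$ of (\ref{Wm}) is clear. If it holds for $m$, then by Lemma \ref{cheb}(b)
the product for $W_{m+1}$ is at most $(1+R^m\lambda)^{2n-2M}(1+R^{m+1}\lambda)^{-2}$, and
$M\ge n$.

Let $l\ge0$ be the least integer with $R^l\ge\Lambda$, and write
$W_l=(\xi_0,\dots,\xi_{N-1})$. Our cycle consists of the constants
\begin{equation}\label{sched}
\gamma_k=\xi_k/R^l .
\end{equation}
For $\mu\in[0,\Lambda]$ put $\lambda=\mu/R^l\in[0,1]$, so that
$1-\mu\gamma_k=1-\xi_k\lambda$. Let $\psi_\ell=1/(1+\ell^\nu\lambda)$.

A segment of consecutive entries of $W_l$ is {\it left-anchored} if it is an initial
segment, or if the entry just before it has level at least that of every entry in it.
{\it Right-anchored} segments are defined symmetrically.

\begin{lemma}\label{anch}{\bf (Anchored segments)}
For a left- or right-anchored segment of length $\ell\ge0$,
\[
\prod|1-\xi_i\lambda|\le C\psi_{\ell+1},\qquad\sum\xi_i\le C\ell^\nu ,
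\]
where $i$ runs over the segment.
\end{lemma}
\begin{proof}
The order of the inserted numbers is arbitrary, so it suffices to treat left-anchored
segments. If $\ell\le1$, the segment is empty or equals $(1)$, and the claims are clear.

Otherwise the segment begins with a complete copy of some $W_m$; take $m$ maximal. If
the highest level in the segment is $m'+1\ge1$, then anchoring forces the segment to
begin with the copy of $W_{m'}$ that precedes its first entry of that level. Thus
$m'\le m$, and the segment either equals $W_l$ or lies in one copy of $W_{m+1}$. It
follows that $R^m\le\ell^\nu$ and $(\ell+1)^\nu\le9R^{m+1}$, and that the entries sum to
at most $4R^{m+1}$. This proves the second claim.

Call a copy of $W_j$ followed by an entry of level $j+1$ a {\it $j$-pair}. By (\ref{Wm})
and $t_i\le1$, the product over a $j$-pair is at most
\[
\frac{\max\{1,R^{j+1}\lambda\}}{(1+R^j\lambda)^2}\le\frac R{1+R^j\lambda}.
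\]
The left side is at most $1$ unless $R^{-1}<R^j\lambda<R$, which happens for at most two
values of $j$. Read from the left, the segment splits into fewer than $M$ pairs of each
order $j=m,m-1,\dots,0$, followed by a remainder. The remainder is empty, is $(1)$, or
is a complete $W_j$, so its product is at most $1$. The first piece is an $m$-pair or
$W_m$ itself. The whole product is therefore at most
$R^{2M+1}/(1+R^m\lambda)\le C\psi_{\ell+1}$.
\end{proof}

\begin{lemma}\label{stab}{\bf (Stability)}
The cycle (\ref{sched}) is $K$-stable with $K=C\log(2N)$.
\end{lemma}
\begin{proof}
Condition (S1) follows from (\ref{Wm}) and Lemma \ref{anch}. We also have
\begin{equation}\label{sums}
\sum_i\gamma_i\le4,\qquad\Psi:=\sum_{\ell=1}^{N+1}\psi_\ell\le\frac{CN}{\sqrt{1+\mu}} .
\end{equation}
The second bound uses $\psi_\ell\le\min\{1,(\ell^\nu\lambda)^{-1/2}\}$, $\nu<2$ and
$N^\nu\lambda\ge\mu$.

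For $j<k$, let $i$ be the first index of highest level in $[j,k)$. The segment $[j,i)$ is
right-anchored and $(i,k)$ is left-anchored. Hence
\begin{equation}\label{infix}
|P_{j,k}|\le C(1+\xi_i\lambda)\,\psi_{i-j+1}\,\psi_{k-i}.
\end{equation}

{\it Condition (S3).} By (\ref{infix}), for all $j\le k$,
\[
|P_{j,k}|\le C+C\mu\sum_{i=j}^{k-1}\gamma_i\psi_{i-j+1}\psi_{k-i}.
\]
Summing over $j$ gives at most $CN+C\mu\Psi$. Summing over $j$ and $k$ gives at most
$CN^2+C\mu\Psi^2$. Final segments are right-anchored, so $\sum_j|P_{j,N}|\le C\Psi$. Now
apply (\ref{sums}).

{\it Condition (S2).} For $j<i\le N$, write $j\prec i$ if $[j,i)$ is right-anchored. In
particular, $j\prec N$ for every $j<N$. For fixed $i$, group the indices $j\prec i$
according to $2^s\le i-j<2^{s+1}$. By Lemma \ref{anch}, the entries $\xi_j$ of one group
sum to at most $C2^{s\nu}$. Thus
\begin{equation}\label{log}
\sum_{j\prec i}\xi_j(i-j)^{-\nu}\le C\log(2N).
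\end{equation}
Let $j<k$. If $(j,k)$ is left-anchored, then $|P_{j+1,k}|\le C\psi_{k-j}$. Otherwise the
first index $i$ of highest level in $(j,k)$ satisfies $j\prec i$. In that case apply
(\ref{infix}) to $P_{j+1,k}$, and use $\psi_{i-j}\psi_{k-i}\le4\psi_{k-j}$ and
$\lambda\psi_{i-j}\le(i-j)^{-\nu}$. Since $\gamma_j\xi_i=\gamma_i\xi_j$, in both cases
\[
\gamma_j|P_{j+1,k}|\le C\gamma_j\psi_{k-j}
+C\sum_{i<k:\ j\prec i}\gamma_i\,\xi_j(i-j)^{-\nu}\psi_{k-i}.
\]
Since $(N-j)^\nu\le9R^l$, Lemma \ref{anch} also gives
\[
(1+\mu)\gamma_j|P_{j+1,N}|\le C\gamma_j(1+R^l\lambda)\psi_{N-j}\le C\xi_j(N-j)^{-\nu}.
\]
By $\psi_\ell\le1$ and (\ref{sums}), condition (S2) therefore holds with
\[
\omega_j=C\Big(\gamma_j+\sum_{i<N:\ j\prec i}\gamma_i\,\xi_j(i-j)^{-\nu}
+\xi_j(N-j)^{-\nu}\Big).
\]
These numbers do not depend on $\mu$. By (\ref{sums}) and (\ref{log}), their sum is at
most $C\log(2N)$.
\end{proof}

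\begin{theorem}\label{scalar}{\bf (Acceleration by scalar stepsizes)}
For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let
Assumption \ref{A} hold and $\epsilon^2\le L\cD$. There are $\alpha>0$, $\beta\in(0,1)$
and periodic scalar stepsizes $s_k\ge0$, $\Gamma_k>0$, depending only on
$\delta,L,\sigma,\kappa_A,\kappa_B$, with which (\ref{Alg}) finds an $\epsilon$-stationary
triple in at most
\[
C_\delta\,\kappa_A^2\Big(1+\frac{\kappa_B}{\kappa_A}\Big)^{1+\delta}\frac{L\cD}{\epsilon^2}
\]
iterations. Each iteration uses $O(1)$ oracle calls, and $s_k\ne0$ once per period.
\end{theorem}
\begin{proof}
Choose $n$ so that $2/\nu\le1+\delta/2$, and use the cycle (\ref{sched}). By the choice
of $l$,
\[
N\le3M^l\le3M(1+\Lambda)^{1/\nu}\le3M(1+b/a)^{1+\delta/2}.
\]
By Theorem \ref{gen} and Lemma \ref{stab}, $CN\log^8(2N)\,a^2\cD/\epsilon^2$ iterations
suffice. The logarithmic factor is at most $C_\delta(1+b/a)^{\delta/2}$.
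\end{proof}

\begin{remark}\label{short}
\begin{itemize}
\item[(i)] (Long steps are needed.) Let $\cD\ge12\epsilon^2$, $f=g=0$, $A=0$, $c=0$,
$B={\rm diag}(b,0)$ and $y^0=0$. Let $h$ depend only on $y_2$, with derivative
$-2\epsilon$ up to $y_2=\cD/(4\epsilon)$. After that point, let the derivative rise to $0$
with slope $1$ and stay there. Assumption \ref{A} holds, and scalar steps cannot reach an
$\epsilon$-stationary triple before $\sum_k\Gamma_k\ge\cD/(8\epsilon^2)$. If $\alpha\ge1$
and $\Gamma_k\le2/(\alpha b^2)$, which includes every scalar step with $Q_2^k\succeq0$,
this takes at least $b^2\cD/(16\epsilon^2)$ iterations. A penalty $\alpha<1$ loses
stability. For $h(y)=-y^2/2$ with the constraint $y=0$, every iteration is then a linear
map of $(y,z)$ with determinant $1+\Gamma_k(1-\alpha)>1$.
\item[(ii)] (Application example.) Suppose that agents on a connected graph minimize
$\sum_ih_i(y_i)$ subject to consensus. There is no $x$ block, $B$ is the incidence
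operator, and $\kappa_B^2$ is the ratio of the extreme positive Laplacian eigenvalues.
Iteration (\ref{Alg}) is the linearized augmented Lagrangian method, with one gradient and
one exchange between neighbors per step. By Theorem \ref{scalar}, a periodic primal
stepsize gives $O_\delta(\kappa_B^{1+\delta}L\cD/\epsilon^2)$ rounds, without the inner
filtering loop of \cite{SH}.
\end{itemize}
\end{remark}

\section{Lower Complexity Bound}\label{s5}
The hard instance is a chain of $J$ links. Each link lowers the objective by order
$\epsilon^2/a^2$ and takes order $1+b/a$ calls to cross. The use of a long path to delay
information follows \cite{SBBLM,SH,LLX}. Here the tolerance on the constraint may
exceed the residual that one link creates. We therefore make the links transmit a force
through the multiplier, which the stationarity test cannot ignore.

Put
\[
\rho=a^2/10,\qquad\epsilon=\rho/13,\qquad U=a+2,\qquad M_0=2\rho UJ+10\epsilon^2 .
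\]
If $b\ge2a$, let $\ell=\lfloor b/a\rfloor$, and let
$D:\mathbb R^{3\ell}\to\mathbb R^{3\ell-1}$ be the first difference matrix. Let $e_-$ and
$e_+$ be the normalized indicator vectors of the first and the last $\ell$ coordinates.
If $b<2a$, replace $\mathbb R^{3\ell}$ by $\mathbb R$, put $e_-=e_+=1/\sqrt3$, and omit
$D$ and the variables $v_i$ below. In both cases let ${\bf e}$ be the positive constant
unit vector, so that $\langle{\bf e},e_\pm\rangle=1/\sqrt3$.

The variables are the scalars $x=(u_0,u_1,w_1,\dots,u_J,w_J)$ and the blocks
$y=(y_0,y_1,v_1,\dots,y_J,v_J)$, and the initial point is $0$. The constraints are
\begin{equation}\label{con}
au_0+y_0=0,\qquad a(u_ie_--w_ie_+)+y_i+\tfrac b3D^*v_i=0\quad(1\le i\le J),
\end{equation}
with multipliers $z_0,z_1,\dots,z_J$. Let $\mathcal X$ be the set where
$0\le u_i\le U$ and $0\le w_i\le1$ for $1\le i\le J$, and let $\iota_{\mathcal X}$ be its
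indicator function. With the conventions $w_0=1$ and $u_{J+1}=0$, define
\begin{gather*}
g=0,\qquad h(y)=\frac12\sum_{i=0}^J\|y_i\|^2,\qquad
f(x)=\iota_{\mathcal X}(x)+\min\{q(x),\varphi(u_0)\},\\
q(x)=-\rho\sum_{i=1}^Jw_{i-1}u_i,\qquad
\varphi(u_0)=\max\{10\epsilon^2-a^2u_0^2/4,\,-M_0\}.
\end{gather*}
The purpose of $\varphi$ is to make long proximal steps uninformative.

\begin{lemma}\label{inst}{\bf (Stationary points)}
This problem satisfies Assumption \ref{A} with $L=\sigma=1$ and $\cD=2\rho J$. Every
$\epsilon$-stationary triple has $w_J=1$.
\end{lemma}
\begin{proof}
Clearly $\|A\|\le a$. The matrix $BB^*$ is block diagonal, with blocks $1$ and, when
$b\ge2a$, $I+b^2D^*D/9$. As $\|D\|\le2$, the matrix $B$ is onto and A4 holds. The origin
is feasible, $\cF(0,0)=0$ and $\nabla h(0)=0$. At a feasible point with
$x\in\mathcal X$, we have $\varphi(u_0)+y_0^2/2\ge0$ and
$\|y_i\|\ge|\langle{\bf e},y_i\rangle|=a|u_i-w_i|/\sqrt3$. Consequently
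\[
q+h\ge\sum_{i=1}^J\Big(-\rho-\rho(u_i-w_i)+\frac{a^2}6(u_i-w_i)^2\Big)\ge-2\rho J ,
\]
which proves A1 and A5.

Let $(x,y,z)$ be $\epsilon$-stationary. The $u_0$ component of any subgradient of $f$ at
$x$ has absolute value at most $a^2|u_0|/2$. So $a|z_0|\le a^2|u_0|/2+\epsilon$, while
$|z_0-au_0|\le2\epsilon$. These give $a|u_0|\le6\epsilon$, and hence
$\varphi(u_0)>0\ge q(x)$. Thus $f=\iota_{\mathcal X}+q$ near $x$.

Put $F_i=a\langle{\bf e},z_i\rangle/\sqrt3$. Pair the residual of (\ref{con}) with
${\bf e}$, and use $\|y_i+z_i\|\le\epsilon$, to get
\begin{equation}\label{force}
|F_i-a^2(u_i-w_i)/3|\le2a\epsilon .
\end{equation}
If $b\ge2a$, then $\|Dz_i\|\le3\epsilon/b$, and the smallest positive singular value of
$D$ is $2\sin(\pi/(6\ell))\ge2/(3\ell)$. So $z_i$ is within $5\epsilon/a$ of
$\langle{\bf e},z_i\rangle{\bf e}$, and $|a\langle e_\pm,z_i\rangle-F_i|\le5\epsilon$. The
last bound is trivial if $b<2a$. Stationarity in $x$ now provides a normal $n_i$ to
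$[0,U]$ at $u_i$ and a normal $n_i'$ to $[0,1]$ at $w_i$ with
\[
|n_i-\rho w_{i-1}+F_i|\le6\epsilon,\qquad|n_i'-\rho u_{i+1}-F_i|\le6\epsilon .
\]
If $u_i=U$, then $n_i\ge0$ and $F_i\le\rho+6\epsilon\le a^2/5$. But (\ref{force}) gives
$F_i\ge a^2(a+1)/3-a^3/65>a^2/3$, a contradiction. Hence $u_i<U$ and $n_i\le0$. If
$w_{i-1}=1$, it follows that $F_i\ge\rho-6\epsilon$ and $n_i'\ge\rho-12\epsilon>0$, which
forces $w_i=1$. Induction from $w_0=1$ finishes the proof.
\end{proof}

Form a graph whose vertices are the coordinates of $x$, $y$ and $z$. Join two
coordinates if the corresponding entry of $A$ or $B$ is nonzero, and join $w_i$ to
$u_{i+1}$ for $1\le i<J$. Crossing a link takes at least $2$ edges, and at least $2\ell$
edges if $b\ge2a$. Therefore
\begin{equation}\label{dist}
\text{the distance from $\{u_0,u_1\}$ to $w_J$ is at least }J\max\{1,b/a\}.
\end{equation}

\begin{lemma}\label{zero}{\bf (One edge per call)}
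Let $\mathcal V$ be a set of coordinates that contains $u_0$ and $u_1$. If the input of a
call is supported in $\mathcal V$, then any vector that the call returns is supported in
$\mathcal V$ and its neighbors.
\end{lemma}
\begin{proof}
Only $\prox_{tf}(x)$ needs an argument. Each of its elements is a proximal point of
$\iota_{\mathcal X}+q$ or of $\iota_{\mathcal X}+\varphi$. For the second function, the
coordinates other than $u_0$ are projected onto their intervals, which preserves zeros.

Suppose $t\le8/a^2$, so that $1/t>\rho$. The proximal problem for $\iota_{\mathcal X}+q$
separates over the groups $\{u_0\}$, $\{u_1\}$, $\{w_i,u_{i+1}\}$ and $\{w_J\}$. On a group
of the last two kinds with zero input, its unique minimizer is zero.

Suppose $t>8/a^2$, and let $\Delta={\rm dist}(x,\mathcal X)^2/(2t)$. The optimal value of
the proximal problem for $\iota_{\mathcal X}+q$ is at least $\Delta-\rho UJ$. We can reach
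$\varphi=-M_0$ by moving $u_0$ a distance of at most $2(M_0+10\epsilon^2)^{1/2}/a$. So
the optimal value for $\iota_{\mathcal X}+\varphi$ is at most
\[
\Delta-M_0+\tfrac14(M_0+10\epsilon^2)\le\Delta-M_0/2<\Delta-\rho UJ .
\]
Thus only proximal points of the second function occur.
\end{proof}

\begin{theorem}\label{lower}{\bf (Lower bound)}
Let $\kappa_A,\kappa_B\ge1$ and $L\cD/\epsilon^2\ge10^4$. Consider any deterministic method
that accesses $f,g,h,A,B$ only through oracle calls. In some finite dimension, there is a
problem satisfying Assumption \ref{A} on which the method needs at least
\[
10^{-5}\,\kappa_A(\kappa_A+\kappa_B)L\cD/\epsilon^2
\]
calls to output an $\epsilon$-stationary triple. In this problem $f$ is semialgebraic and
bounded below, $g=0$, and $h$ is a convex quadratic.
\end{theorem}
\begin{proof}
Replacing $f$ by $\theta^2f(\cdot/\theta)$ multiplies the tolerance in Lemma \ref{inst} by
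$\theta$ and the gap by $\theta^2$, and it preserves Lemma \ref{zero}. So only the ratio
$\cD/\epsilon^2$ matters, and we may assume $\epsilon=\rho/13$. As
$2\rho J/\epsilon^2=3380J/a^2$, we may take
\[
J=\big\lfloor a^2\cD/(3380\epsilon^2)\big\rfloor\ge a^2\cD/(6760\epsilon^2).
\]

We now use the classical resisting oracle \cite{NY,CDHS,OX}. For matrices $O_x,O_y,O_z$
with orthonormal columns, consider the data
\[
f(O_x^*\,\cdot),\qquad h(O_y^*\,\cdot),\qquad O_zAO_x^*,\qquad O_zBO_y^* .
\]
They satisfy Assumption \ref{A} with the same constants. The new proximal map is
\[
x\mapsto(I-O_xO_x^*)x+O_x\prox_{tf}(O_x^*x).
\]
If $(x,y,z)$ is $\epsilon$-stationary for these data, then $(O_x^*x,O_y^*y,O_z^*z)$ is
$\epsilon$-stationary for the original ones. Let each matrix have at least
$J\max\{1,b/a\}+1$ more rows than columns.

We choose the columns while the method runs. At the start, only the columns of $u_0$ and
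$u_1$ are fixed. When a call is made, fix the columns of all new neighbors of the
coordinates fixed so far. Choose them orthonormal, orthogonal to the earlier columns, and
orthogonal to all inputs in the same space, including the present one. When the method
stops, or is about to reach $J\max\{1,b/a\}$ calls, choose the remaining columns in the
same way, and also orthogonal to the output if there is one.

In the original coordinates, each input is supported on the set fixed before its call.
By Lemma \ref{zero}, the answer depends only on the columns already fixed when it is
given. So all answers are consistent with the final problem. If the method stops after
fewer than $J\max\{1,b/a\}$ calls, then by (\ref{dist}) its output has $w_J=0$. By
Lemma \ref{inst} that output is not $\epsilon$-stationary. Finally,
$J\max\{1,b/a\}\ge a(a+b)\cD/(13520\epsilon^2)$.
\end{proof}

\section{Concluding Remarks}\label{s6}
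Theorems \ref{poly} and \ref{lower} determine, up to an absolute constant, the
dimension-free deterministic complexity of problem (\ref{OP}) under Assumption \ref{A}
when $L\cD/\epsilon^2\ge10^4$. They also show that PL-ADMM attains it. Theorem
\ref{scalar} shows that varying scalar metrics recovers almost all of the possible gain,
once long steps and skipped $x$ updates are admitted.

Three questions remain open. The lower bound does not cover randomized methods. We do
not know whether scalar stepsizes can attain $\delta=0$. Finally, the constant $C_\delta$
from our proof is very large, so a schedule for practical use would need a sharper
analysis.

\end{document}
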